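\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\IS}{I_{\mathrm{Stein}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\A}[1]{$(\mathbf A_{#1})$}
\newcommand{\B}[1]{$(\mathbf B_{#1})$}

\title{A Descent Lemma without Smoothness for\\ Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

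\begin{document}
\maketitle

\begin{abstract}
We consider Stein Variational Gradient Descent (SVGD) for a target $\pi\propto e^{-V}$ on $\R^d$ whose potential is only locally Lipschitz. In the population limit, the known $O(1/n)$ bounds on the average Stein Fisher information require second-order control of $V$. We remove this requirement by letting a fraction of the particles take a shorter, random step. The KL divergence then decreases at every iteration with a constant step size, and the rate is $O(1/n)$, as in the smooth case. The score may be discontinuous and no convexity is used. With standard kernels, the result covers all Lipschitz perturbations of smooth, upper smooth or $(L_0,L_1)$-smooth potentials. With a reweighted kernel, it covers every locally Lipschitz potential. Both the descent lemma and the rate fail if all particles share the same constant step. We also give a version with $N$ particles that reaches a Kernel Stein Discrepancy of order $N^{-1/2}$ in $N$ iterations.
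\end{abstract}

\section{Introduction}

Many posterior distributions in Bayesian inference have a density $\pi\propto e^{-V}$ on $\X=\R^d$ whose potential $V$ is not differentiable. Laplace and total variation priors, hinge and quantile losses, and ReLU networks all give a discontinuous score $-\nabla V$. Whatever the regularity of $V$, sampling from $\pi$ can be cast as the problem
\begin{equation}\label{eq:min}
\min_{\mu}\ \KL(\mu|\pi)
\end{equation}
over probability measures on $\X$, where $\KL$ is the Kullback--Leibler divergence.

Stein Variational Gradient Descent (SVGD), due to \citet{liu2016}, addresses \eqref{eq:min} by moving particles along the steepest descent direction in a reproducing kernel Hilbert space (RKHS). \citet{korba2020} proved that, in the population limit, a small constant step decreases the KL divergence at each iteration. They deduced that the average Stein Fisher information of the first $n$ iterates is $O(1/n)$. They assume that the Hessian of $V$ is bounded and that the Stein Fisher information stays bounded along the iterations. The second assumption has since been removed and the first relaxed \citep{salim2022,sun2023,zliu2026}. However, each of these works still bounds the curvature of $V$ from above, and none covers $V(x)=|x|$.

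We show that the curvature bound is unnecessary once the particles stop sharing one step size. We keep the SVGD vector field. At each iteration and independently of the others, each particle replaces the step $\gamma$ by a shorter random one with probability $p$. Our first contribution is a descent lemma and an $O(1/n)$ rate for this scheme, for potentials $V=U+W$ whose rough part $W$ enters only through the size of $\nabla W$. For $W=0$ and $p=0$ we recover the inequality of \citet{korba2020}, with the same constant. Our second contribution is a pair of counterexamples showing that neither conclusion holds for rough potentials when $p=0$. Our third contribution is a finite-particle bound, again with a constant step size and a possibly discontinuous score.

The proof rests on one observation. With independent steps, the next iterate is a mixture of transported copies of the current one. A rough potential spoils the first-order expansion of the KL divergence only if these copies are far apart in Hellinger distance. In that case, mixing them produces enough entropy to pay for the error.

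Section~\ref{sec:prelim} collects the facts about relative entropy that we use. Section~\ref{sec:svgd} describes the algorithm and earlier work. Section~\ref{sec:common} gives the counterexamples. The main result is in Section~\ref{sec:main}, and Section~\ref{sec:finite} treats finitely many particles. Complete proofs are in the appendix.

\section{Preliminaries on relative entropy}\label{sec:prelim}

We write $I$ for the identity, $Jh$ and $\dv h$ for the Jacobian and divergence of a vector field $h$, and $T_\#\mu$ for the pushforward of $\mu$ by $T$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. An absolutely continuous measure is identified with its Lebesgue density.

\subsection{The KL divergence to a rough target}

Throughout, $V:\X\to\R$ is locally Lipschitz and $\pi\propto e^{-V}$ is a probability density. By Rademacher's theorem $\nabla V$ exists almost everywhere, and we fix any Borel version of it. We set $\KL(\mu|\pi)=\int\log(d\mu/d\pi)\,d\mu$ if $\mu\ll\pi$, and $+\infty$ otherwise. A measure of finite KL divergence has a density, so the choice of version plays no role. For measurable $F\ge0$ and $\lambda>0$, the entropy inequality states that
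\begin{equation}\label{eq:DV}
\lambda\int F\,d\mu\le\KL(\mu|\pi)+\log\int e^{\lambda F}d\pi .
\end{equation}

\subsection{Mixtures and the Hellinger distance}

For a mixture $\bar\rho=\int\rho_s\,d\nu(s)$, the gap in the convexity inequality for the KL divergence is given by the classical compensation identity
\begin{equation}\label{eq:mix}
\int\KL(\rho_s|\pi)\,d\nu(s)=\KL(\bar\rho|\pi)+\int\KL(\rho_s|\bar\rho)\,d\nu(s).
\end{equation}
The Hellinger distance $\dH(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_{L^2(dx)}$ satisfies
\begin{equation}\label{eq:hell}
\dH^2(\rho,\rho')\le\KL(\rho|\rho'),\qquad
\Big|\int\psi\,d(\rho-\rho')\Big|\le\dH(\rho,\rho')\big(\|\psi\|_{L^2(\rho)}+\|\psi\|_{L^2(\rho')}\big).
\end{equation}
The second inequality asks for no regularity of $\psi$. See Appendix~\ref{app:background} for these facts.

\section{Presentation of SVGD with independent step sizes}\label{sec:svgd}

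\subsection{Kernel and vector field}

Let $k$ be a positive semi-definite kernel on $\X$, with RKHS $\cH_0$, and let $\cH=\cH_0^d$. We assume that $k$ is continuously differentiable in each variable, with continuous mixed derivatives $\partial_{x_i}\partial_{y_i}k$. Then every $f\in\cH_0$ is $C^1$ and $\partial_if(x)=\ps{f,\partial_{x_i}k(x,\cdot)}_{\cH_0}$ \citep[Section 4.3]{steinwart2008}. Define
\begin{equation}\label{eq:xi}
\xi(x)=k(x,\cdot)\nabla V(x)-\nabla_xk(x,\cdot)\in\cH,\qquad g_\mu=\int\xi\,d\mu,
\end{equation}
the latter whenever $\int\|\xi\|_\cH\,d\mu<\infty$. For $h\in\cH$,
\begin{equation}\label{eq:stein}
\ps{\xi(x),h}_\cH=\ps{\nabla V(x),h(x)}-\dv h(x).
\end{equation}

\subsection{The algorithm}

In the population limit, standard SVGD is the recursion
\begin{equation}\label{eq:plain}
\mu_{n+1}=(I-\gamma g_{\mu_n})_\#\mu_n .
\end{equation}
For $p\in[0,1]$, consider the following law on $[0,1]$ and its mean:
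\[
\nu_p=(1-p)\,\delta_1+\frac p2\,\delta_0+\frac p2\,\mathrm{Unif}[0,1],\qquad m=1-\frac{3p}4 .
\]
We let a particle at $x$ move to $x-\gamma Sg_{\mu_n}(x)$, where $S\sim\nu_p$ is drawn independently for each particle and each iteration. In the population limit this is the deterministic recursion
\begin{equation}\label{eq:alg}
\mu_{n+1}=\int(I-\gamma s\,g_{\mu_n})_\#\mu_n\,d\nu_p(s).
\end{equation}
It equals \eqref{eq:plain} when $p=0$. It evaluates the same vector field, does not smooth $V$, and leaves unchanged every $\mu$ with $g_\mu=0$.

\subsection{Stein Fisher information}

We use the same criterion as \citet{korba2020}.
\begin{definition}
The Stein Fisher information of $\mu$ relative to $\pi$ is $\IS(\mu|\pi)=\|g_\mu\|_\cH^2$.
\end{definition}
Its square root is the Kernel Stein Discrepancy (KSD); see \citet{gorham2017} for its relation to weak convergence when the score is Lipschitz. For rough targets, Corollary~\ref{cor:weak} below turns our bounds into convergence of $\mu_n$ to $\pi$.

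\subsection{Related work}

\citet{liu2017} gave the first descent inequality for \eqref{eq:plain}, and \citet[Proposition 5 and Corollary 6]{korba2020} obtained the $O(1/n)$ rate. \citet{salim2022} replaced the bound along the trajectory by Talagrand's inequality $T_1$. \citet{sun2023} allowed $(L_0,L_1)$-smooth potentials, meaning that $V$ is twice differentiable with $\|\nabla^2V\|_{op}\le L_0+L_1\|\nabla V\|$, under a transport inequality and a growth condition. Most recently, \citet{zliu2026} obtained the $O(1/n)$ rate with no condition on the target beyond upper smoothness: $V$ is differentiable and $V(y)\le V(x)+\ps{\nabla V(x),y-x}+\frac M2\|y-x\|^2$ for all $x,y$. Rates in stronger distances are known in continuous time for particular kernels \citep{carrillo2024,chizat2026}.

The closest work on rough targets is the anchored SVGD of \citet{dang2026}, which also allows a locally Lipschitz $V$. It takes a continuously differentiable reference potential $V_0$ and uses the weight $e^{V-V_0}$ to define a different vector field, which avoids computing $\nabla V$. Its guarantee is stated in a corresponding anchored discrepancy. Our algorithm needs no reference potential, and we bound the usual Stein Fisher information.

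For $N$ particles, \citet{shi2023} proved the first rate. \citet{banerjee2025} obtained a KSD of order $N^{-1/2}$ by tracking the joint relative entropy of the particles, and we borrow this idea. \citet{zliu2026} reduced the number of iterations to $N^2$. These discrete-time results concern the unmodified algorithm and require a Lipschitz score. In Section~\ref{sec:finite} the particles that define the field are kept apart from those that move, as in the virtual particle method of \citet{das2023} and in ensemble samplers \citep{foreman2013}.

Randomization is a familiar remedy for non-smoothness. \citet{chatterji2020} use Gaussian smoothing in Langevin Monte Carlo. \citet{cutkosky2023} and \citet{zhang2024} use a random point on the step, or a random scaling of it, in non-smooth optimization. We use randomness for a different purpose, namely to gain the last term of \eqref{eq:mix}.

\section{Dynamics of SVGD with a common step size}\label{sec:common}

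We first show that the smoothness assumptions in the analysis of \eqref{eq:plain} cannot simply be deleted. In this section $d=1$ and $k_\ell(x,y)=\exp(-(x-y)^2/(2\ell^2))$ for $\ell\in[1,\infty]$, so that $k_\infty\equiv1$.

\begin{proposition}\label{prop:neg}
Let $(\mu_n)$ follow standard SVGD \eqref{eq:plain}.
\begin{enumerate}
\item[(i)] Let $V(x)=2|x|$ and $k=k_1$. There is $w_0>0$ such that, for $\mu_0=\mathrm{Unif}(0,w)$ with $w\le w_0$ and for every $\gamma\ge0$,
\[
\KL(\mu_1|\pi)-\KL(\mu_0|\pi)\ge2\gamma-4w .
\]
\item[(ii)] For every $\gamma>0$ there are $V=U+W$, with $|U''|\le2$ and $W$ $1$-Lipschitz, and $\mu_0$ with $\KL(\mu_0|\pi)\le4$, such that the following holds. For $k=k_\infty$, we have $\IS(\mu_j|\pi)>1$ for all $j$. For each $n$ and all large enough finite $\ell$, the same is true for $k=k_\ell$ and all $j\le n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:neg}. In (i), a narrow packet of particles jumps across the kink. Taking $w$ small, the KL divergence increases for any given step size. It also increases in expectation for any random step of positive mean that is shared by all particles. In (ii), for $\gamma\le1$, the population resonates with a sawtooth potential. Thus no constant step size, even one chosen as a function of $n$, gives a rate that is uniform over this class of kernels, targets and initial measures. The next section gives such a rate for \eqref{eq:alg}, for every $p>0$.

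\section{Non-asymptotic analysis without smoothness}\label{sec:main}

We make the following assumptions.
\begin{itemize}
\item[\A1] There is $B>0$ such that $\|k(x,\cdot)\|_{\cH_0}\le B$ and $\|\nabla_xk(x,\cdot)\|_\cH\le B$ for all $x$.
\item[\A2] $V=U+W$ with $U$ and $W$ locally Lipschitz, and there is a measurable $\Lambda\ge0$ such that, for almost every $x$ and all $y$ with $\|y-x\|\le1$,
\[
U(y)\le U(x)+\ps{\nabla U(x),y-x}+\tfrac12\Lambda(x)\|y-x\|^2 .
\]
\item[\A3] With $R(x)=\sqrt{k(x,x)}\,\|\nabla W(x)\|$, there is $\lambda>0$ such that
\[
\int\exp\Big(\lambda\big[\Lambda(x)+R(x)^2+\sqrt{k(x,x)}\,\|\nabla V(x)\|\big]\Big)d\pi(x)<\infty .
\]
\end{itemize}
Assumption \A1 is the kernel assumption of \citet{korba2020}. The update \eqref{eq:alg} does not use the splitting in \A2. One may always take $U=0$ and $\Lambda=0$, and then the only condition on the target is an integrability condition on its score.

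\begin{proposition}\label{prop:ex}
Assumptions \A1--\A3 hold in each of the following cases.
\begin{enumerate}
\item[(i)] $k$ satisfies \A1 and $V=U+W$, where $W$ is Lipschitz and $U$ is either upper smooth, or $C^2$ and $(L_0,L_1)$-smooth.
\item[(ii)] $k$ satisfies \A1, $\|\nabla V(x)\|\le c(1+\|x\|)$ almost everywhere, and $\int e^{\epsilon\|x\|^2}d\pi<\infty$, for some $c,\epsilon>0$.
\item[(iii)] $V$ is any locally Lipschitz potential and $k(x,y)=a(x)k_0(x,y)a(y)$. Here $k_0$ satisfies \A1, and $a$ is a smooth positive function such that $a$, $\nabla a$ and $a\nabla V$ are essentially bounded. Such a weight $a$ always exists.
\end{enumerate}
\end{proposition}

Case (i) includes the Bayesian lasso, and hinge or quantile losses with Gaussian or Laplace priors. By mollification it also includes every $V$ with a H\"older gradient. Case (ii) includes ReLU networks with one hidden layer, logistic loss and a Gaussian prior. In case (iii), if $\|\nabla V\|$ grows at most like $\|x\|^q$, as for deep ReLU networks, one can take $a(x)=(1+\|x\|^2)^{-q/2}$. Reweighting a kernel in this way is a known device for obtaining bounded Stein kernels \citep{barp2024}.

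Fix $K>0$ with $\KL(\mu_0|\pi)\le K$. Let $M,\Gamma\ge0$ be any constants such that
\begin{equation}\label{eq:const}
\int\Lambda\,d\rho\le M\ \text{ if }\KL(\rho|\pi)\le K,\qquad
\int R^2d\rho\le\Gamma^2\ \text{ if }\KL(\rho|\pi)\le6K+1 .
\end{equation}
By \eqref{eq:DV} and \A3 such constants exist, and $g_\rho$ is well defined whenever $\KL(\rho|\pi)<\infty$. If $U$ is upper smooth and $W$ is $G$-Lipschitz, we can take for $M$ the upper smoothness constant and $\Gamma=BG$. For $\alpha>1$ and $p\in(0,1]$ set
\begin{equation}\label{eq:L}
L=(\alpha^2+M)B^2+\alpha B\Gamma+\frac{8\Gamma^2}{p}.
\end{equation}
When $\Gamma=0$ we also allow $p=0$ and omit the last term.

\begin{theorem}[Descent lemma]\label{th:main}
Assume \A1--\A3 and $\KL(\mu_n|\pi)\le K$. Then
\begin{equation}\label{eq:CK}
\IS(\mu_n|\pi)\le C_K:=\max\Big\{\frac{2KL}{m^2},\ \Big(\frac{2\alpha BK}{(\alpha-1)m}\Big)^2\Big\}.
\end{equation}
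Moreover, if $0<\gamma\le\min\big\{\frac{2m}L,\ \frac{\alpha-1}{\alpha B\,\IS(\mu_n|\pi)^{1/2}}\big\}$, the update \eqref{eq:alg} satisfies
\begin{equation}\label{eq:descent}
\KL(\mu_{n+1}|\pi)-\KL(\mu_n|\pi)\le-\gamma\Big(m-\frac{\gamma L}2\Big)\IS(\mu_n|\pi).
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:main} for the full proof)]
Let $g=g_{\mu_n}$, $c=\|g\|_\cH$ and $\rho_t=(I-tg)_\#\mu_n$. Along this curve, the entropy and the potential $U$ are expanded to second order as in \citet{korba2020}. For $W$ we use only the fundamental theorem of calculus. Up to terms of order $\gamma^2c^2$, it leaves the remainder
\[
\int_0^t\!\!\int\ps{\nabla W,g}\,d(\rho_0-\rho_u)\,du\le2\gamma\Gamma c\,\Delta,\qquad
\Delta^2=\int_0^1\dH^2(\rho_0,\rho_{\gamma s})\,ds .
\]
Since $\mu_n$ has no regularity, $\Delta$ need not be small, however small $\gamma$ is. But by \eqref{eq:mix} and \eqref{eq:hell}, mixing the measures $\rho_{\gamma s}$ lowers the KL divergence by at least $p\Delta^2/4$. For every value of $\Delta$,
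\[
2\gamma\Gamma c\,\Delta-\frac p4\Delta^2\le\frac{4\gamma^2\Gamma^2}p\,c^2,
\]
which is of second order in $\gamma$. It remains to check that $\KL(\rho_t|\pi)\le6K+1$, so that $\Gamma$ may be used. The bound \eqref{eq:CK} holds because one step cannot decrease the KL divergence by more than $K$.
\end{proof}

\begin{corollary}\label{cor:rate}
Assume \A1--\A3. Let $C$ be any upper bound for $\IS(\cdot|\pi)$ on $\{\KL(\cdot|\pi)\le K\}$, for instance $C_K$. If $0<\gamma\le\min\big\{\frac mL,\frac{\alpha-1}{\alpha B\sqrt C}\big\}$, then $\KL(\mu_n|\pi)$ is nonincreasing, $\IS(\mu_n|\pi)\to0$, and
\[
\min_{j<n}\IS(\mu_j|\pi)\le\frac1n\sum_{j=0}^{n-1}\IS(\mu_j|\pi)\le\frac{2\KL(\mu_0|\pi)}{m\gamma\,n}.
\]
\end{corollary}
\begin{proof}
By induction, Theorem~\ref{th:main} applies at every iteration $j$ and gives a decrease of at least $\frac{m\gamma}2\IS(\mu_j|\pi)$. Sum these inequalities and use $\KL\ge0$.
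\end{proof}

For example, let $V$ be any $G$-Lipschitz potential. Take $U=0$, $\Gamma=BG$, $C=B^2(1+G)^2$, $\alpha=2$ and $p=1/2$. The step size $\gamma=5/(128B^2(1+G)^2)$ is then admissible for every $\mu_0$ of finite KL divergence, and
\[
\frac1n\sum_{j=0}^{n-1}\IS(\mu_j|\pi)\le\frac{82\,B^2(1+G)^2\KL(\mu_0|\pi)}{n}.
\]

For the usual kernels and their reweightings, the last iterate converges to the target.

\begin{corollary}\label{cor:weak}
In the setting of Corollary~\ref{cor:rate}, let $k(x,y)=a(x)k_0(x,y)a(y)$, where $a$ is smooth, positive and bounded with bounded gradient (possibly $a\equiv1$). Suppose that $k_0$ is translation invariant, satisfies \A1, and has a spectral density that is bounded away from zero on compact sets, as the Gaussian kernel does. Then $\mu_n(E)\to\pi(E)$ for every Borel set $E$.
\end{corollary}

By Proposition~\ref{prop:ex}(iii), every locally Lipschitz potential admits a kernel for which both corollaries apply.

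\begin{remark}
For $W=0$ and $p=0$, the algorithm is standard SVGD, $m=1$ and $L=(\alpha^2+M)B^2$. Then \eqref{eq:descent} is the inequality of \citet[Proposition 5]{korba2020}, on the whole range of step sizes where that inequality gives descent. By Proposition~\ref{prop:ex}(i), this special case also covers the smoothness classes considered by \citet{salim2022}, \citet{sun2023} and \citet{zliu2026}. For upper smooth potentials, a bound of the type \eqref{eq:CK} is due to \citet{zliu2026}. The new content of Theorem~\ref{th:main} is the case $W\ne0$. It is useful for smooth potentials too, since the curvature of $W$ does not appear in $L$.
\end{remark}

\begin{remark}
The fraction of particles that depart from standard SVGD can be of order $\gamma$. Indeed, since $m\ge1/4$, the condition $\gamma\le m/L$ holds as soon as $\gamma[(\alpha^2+M)B^2+\alpha B\Gamma]\le1/8$ and $64\gamma\Gamma^2\le p\le1$.
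\end{remark}

\section{Finite number of particles regime}\label{sec:finite}

Let $N\ge2$ be even and let $X_0^1,\dots,X_0^N$ be independent with law $\mu_0$. Write $\hat\mu_n=\frac1N\sum_i\delta_{X_n^i}$. Let $\Pi$ be the projection onto the centered ball of radius $1/(2\gamma B)$ in $\cH$; it only rescales its argument. At iteration $n$, draw a uniform subset $A_n\subset\{1,\dots,N\}$ of size $N/2$ and variables $S_n^i\sim\nu_p$, all independent of each other and of the past. Set
\begin{equation}\label{eq:particles}
h_n=\Pi\Big(\frac2N\sum_{j\notin A_n}\xi(X_n^j)\Big),\qquad
X_{n+1}^i=\begin{cases}X_n^i-\gamma S_n^i\,h_n(X_n^i),&i\in A_n,\\ X_n^i,&i\notin A_n.\end{cases}
\end{equation}
Thus one half of the particles computes the SVGD field and the other half follows it. We add two assumptions.
\begin{itemize}
\item[\B1] $\Lambda\le M$ and $R\le\Gamma$ almost everywhere.
\item[\B2] There are $\kappa_0,\kappa_1\ge0$ such that $\int\|\xi\|_\cH^2\,d\rho\le\kappa_0+\kappa_1\KL(\rho|\pi)$ whenever $\KL(\rho|\pi)<\infty$.
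\end{itemize}
Both hold in case (i) of Proposition~\ref{prop:ex} when $U$ is upper smooth, and in case (iii) with $\kappa_1=0$ (see Appendix~\ref{app:ex}).

\begin{proposition}\label{prop:finite}
Assume \A1--\A3, \B1 and \B2. Let $L$ be given by \eqref{eq:L} with $\alpha=2$, and let $0<\gamma\le m/L$. Then for all $n\ge1$,
\[
\frac1n\sum_{j=0}^{n-1}\E\min\Big\{\IS(\hat\mu_j|\pi),\ \frac{\IS(\hat\mu_j|\pi)^{1/2}}{2\gamma B}\Big\}
\le\frac{4K}{m\gamma\,n}+\frac{4(\kappa_0+\kappa_1K)}{N-1}\exp\Big(\frac{\gamma\kappa_1n}{N-1}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:finite}. If $\varepsilon$ denotes the right-hand side, the average expected KSD is at most $\sqrt\varepsilon+2\gamma B\varepsilon$. It is therefore $O(N^{-1/2})$ after $n=N$ iterations, with a step size that does not depend on $N$. For the unmodified particle system, \citet{zliu2026} reach this accuracy in $N^2$ iterations under a bounded Hessian.

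Suppose now that $\|\xi\|_\cH^2\le\kappa_0$ almost everywhere, as in case (iii), and that $\gamma\le1/(2B\sqrt{\kappa_0})$ as well. Then the projection is inactive and the minimum equals its first argument. For all $n$ and $N$,
\[
\frac1n\sum_{j=0}^{n-1}\E\,\IS(\hat\mu_j|\pi)\le\frac{4K}{m\gamma\,n}+\frac{4\kappa_0}{N-1}.
\]

\section{Conclusion}

The descent lemma for SVGD and its $O(1/n)$ rate extend to locally Lipschitz potentials when the particles draw their step sizes independently. The entropy produced by mixing takes the place of a bound on the Hessian, and Proposition~\ref{prop:neg} shows that some change to the constant-step algorithm is needed. Our rates concern the averaged Stein Fisher information, and we obtain no rate for the KL divergence itself. We also do not know whether the atom of $\nu_p$ at zero can be removed, or whether Proposition~\ref{prop:finite} remains true when all particles both define and follow the field.

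\appendix

\section{Background}\label{app:background}

\subsection{Relative entropy}

We use the following standard properties \citep{pw2025}. The KL divergence is convex and weakly lower semicontinuous, and it satisfies \eqref{eq:DV}. It does not increase when one Markov kernel is applied to both arguments (data processing). It obeys the chain rule
\[
\KL(P_{Y,Z}|Q\otimes Q')=\KL(P_Z|Q')+\E\,\KL(P_{Y|Z}|Q).
\]
A law $Q$ with marginals $Q_1,\dots,Q_r$ satisfies
\begin{equation}\label{eq:tc}
\KL\Big(Q\Big|\bigotimes_i\pi_i\Big)=\KL\Big(Q\Big|\bigotimes_iQ_i\Big)+\sum_i\KL(Q_i|\pi_i).
\end{equation}
Identity \eqref{eq:mix} is \eqref{eq:tc} for the joint law $d\nu(s)\,d\rho_s(x)$ and the reference measure $\nu\otimes\pi$. The first inequality in \eqref{eq:hell} follows from $\KL(\rho|\rho')\ge-2\log\int\sqrt{\rho\rho'}\ge2-2\int\sqrt{\rho\rho'}$. The second follows from $\rho-\rho'=(\sqrt\rho-\sqrt{\rho'})(\sqrt\rho+\sqrt{\rho'})$ and the Cauchy--Schwarz inequality.

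\subsection{Bounds in the RKHS}

Under \A1, the reproducing property and the Cauchy--Schwarz inequality give, for $h\in\cH$ and $x\in\X$,
\begin{equation}\label{eq:rkhs}
\|h(x)\|\le\sqrt{k(x,x)}\,\|h\|_\cH\le B\|h\|_\cH,\qquad\|Jh(x)\|_{HS}\le B\|h\|_\cH .
\end{equation}
Also $\|\xi(x)\|_\cH\le\sqrt{k(x,x)}\,\|\nabla V(x)\|+B$. Hence, by \A3 and \eqref{eq:DV}, the functions $\|\xi\|_\cH$, $\Lambda$ and $R^2$ are integrable under every measure of finite KL divergence.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:neg}}\label{app:neg}

(i) Here $g_{\mu_0}(y)=\frac1w\int_0^w(2+x-y)e^{-(x-y)^2/2}dx$. As $w\to0$, it converges in $C^1([0,1])$ to $(2-y)e^{-y^2/2}$, whose value at $0$ is $2$ and whose derivative at $0$ is $-1$. So for $w$ small, $g=g_{\mu_0}$ satisfies $g\ge7/4$ and $-3/2\le g'\le0$ on $[0,w]$. The map $I-\gamma g$ is increasing on $[0,w]$, and a change of variables gives
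\begin{align*}
\KL(\mu_1|\pi)-\KL(\mu_0|\pi)&=\int\big[2|x-\gamma g(x)|-2|x|-\log(1-\gamma g'(x))\big]d\mu_0(x)\\
&\ge\tfrac72\gamma-4w-\tfrac32\gamma=2\gamma-4w .
\end{align*}

(ii) Start with $k\equiv1$. Then $g_\mu$ is the constant $\int V'd\mu$, and $\IS(\mu|\pi)$ is its square.

If $\gamma>1$, take $V(x)=x^2$ and let $\mu_0$ be $\pi$ translated by $1$. Then $\KL(\mu_0|\pi)=1$, the mean of $\mu_j$ is $(1-2\gamma)^j$, and $\IS(\mu_j|\pi)\ge4$.

If $\gamma\le1$, let $b=2\gamma/(2-\gamma)\in(0,2]$, so that $\gamma(1+b/2)=b$. Take $U(x)=x^2/2$ and $W(x)=\operatorname{dist}(x,2b\mathbb Z)$. Then $W'=1$ on $E=(0,b)+2b\mathbb Z$ and $W'=-1$ on $E-b$. Let $\mu_0$ be the law $\mathcal N(b/2,1)$ conditioned on $E$. It is symmetric about $b/2$, so $g_{\mu_0}=1+b/2$, and $\mu_1$ is $\mu_0$ translated by $-b$. Hence $g_{\mu_1}=-(1+b/2)$ and $\mu_2=\mu_0$. Therefore $\IS(\mu_j|\pi)=(1+b/2)^2>1$ for all $j$.

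Under $\mathcal N(b/2,1)$, each interval of the complement of $E$ has at most the mass of the adjacent interval of $E$ on the side of $b/2$. Each interval of $E$ is used at most twice in this comparison, so $E$ has mass at least $1/3$. Since $0\le W\le2$, the density $\pi$ is at least $e^{-2}$ times the standard Gaussian density. Consequently
\[
\KL(\mu_0|\pi)\le\log3+\int\Big(\frac{bx}2-\frac{b^2}8\Big)d\mu_0(x)+2=\log3+\frac{b^2}8+2\le4 .
\]

Finally, let $\mu_j^\ell$ and $g_j^\ell$ be the iterates and fields for the kernel $k_\ell$, with the same $V$ and $\mu_0$. We show by induction on $j$ that, as $\ell\to\infty$, $\mu_j^\ell\to\mu_j$ in total variation with bounded second moments. Suppose this holds at step $j$. Since $V'$ grows at most linearly, the RKHS norms $\|g_j^\ell\|_\cH$ stay bounded, and $g_j^\ell(0)\to\int V'd\mu_j$ by uniform integrability. Moreover $|g_j^\ell|\le\|g_j^\ell\|_\cH$ and $|(g_j^\ell)'|\le\|g_j^\ell\|_\cH/\ell$. So for large $\ell$ the maps $I-\gamma g_j^\ell$ are diffeomorphisms with uniformly bounded displacement. They converge locally uniformly to the translation $I-\gamma g_{\mu_j}$, and their derivatives converge uniformly to $1$. The pushforwards of a continuous compactly supported density therefore converge in $L^1$. Such densities are dense and pushforwards contract total variation, so the claim holds at step $j+1$. We conclude that
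\[
\liminf_{\ell\to\infty}\|g_j^\ell\|_\cH^2\ge\lim_{\ell\to\infty}g_j^\ell(0)^2>1\qquad\text{for each }j.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We assume \A1--\A3. The first two lemmas allow an arbitrary direction $h$, which will be needed for finitely many particles.

\begin{lemma}\label{lem:transport}
Let $\KL(\mu|\pi)<\infty$, $h\in\cH$, $c=\|h\|_\cH$, $\alpha>1$, and let $\gamma>0$ satisfy $\gamma Bc\le1-1/\alpha$. Put $\phi_t=I-th$ and $\rho_t=(\phi_t)_\#\mu$. Suppose that $\int R^2d\rho_t\le\sigma^2<\infty$ for all $t\in[0,\gamma]$, and set
\[
\beta=\Big(\alpha^2+\int\Lambda\,d\mu\Big)B^2+\alpha B\sigma .
\]
Then for all $t\in[0,\gamma]$,
\begin{equation}\label{eq:transport}
\KL(\rho_t|\pi)-\KL(\mu|\pi)\le-t\ps{g_\mu,h}_\cH+\frac{t^2}2\beta c^2+2\sigma c\int_0^t\min\{1,\dH(\rho_0,\rho_u)\}\,du .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rkhs}, the map $th$ is Lipschitz with constant at most $1-1/\alpha$. So $\phi_t$ is a bijection by Banach's fixed point theorem. It is a $C^1$ diffeomorphism with $\det J\phi_t>0$ and $\|(J\phi_t)^{-1}\|_{op}\le\alpha$. By the change of variables formula, $\mu$-almost everywhere,
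\[
\log\frac{\rho_t}\pi(\phi_t(x))=\log\frac\mu\pi(x)+D_t(x),\qquad D_t(x)=V(\phi_t(x))-V(x)-\log\det J\phi_t(x).
\]
The function $\log(\mu/\pi)$ is $\mu$-integrable, and so is the negative part of the left-hand side. Thus $\KL(\rho_t|\pi)-\KL(\mu|\pi)=\int D_t\,d\mu$ in $(-\infty,+\infty]$. We bound the three parts of $D_t$ in turn.

\emph{The Jacobian.} Fix $x$ and write $J=Jh(x)$. The function $f(t)=-\log\det(I-tJ)$ satisfies $f(0)=0$, $f'(0)=\dv h(x)$ and
\[
f''(t)=\operatorname{tr}\big[(J(I-tJ)^{-1})^2\big]\le\|J(I-tJ)^{-1}\|_{HS}^2\le\alpha^2B^2c^2 .
\]
Hence $-\log\det J\phi_t(x)\le t\dv h(x)+\frac{t^2}2\alpha^2B^2c^2$.

\emph{The potential $U$.} Since $\|th(x)\|\le\gamma Bc<1$, Assumption \A2 gives, for almost every $x$,
\[
U(\phi_t(x))-U(x)\le-t\ps{\nabla U(x),h(x)}+\frac{t^2}2\Lambda(x)B^2c^2 .
\]

\emph{The potential $W$.} The set where $W$ is not differentiable is Lebesgue null, and so is its preimage under each $\phi_u$. By Fubini's theorem, for almost every $x$, the function $W$ is differentiable at $\phi_u(x)$ for almost every $u\in[0,\gamma]$. Since $u\mapsto W(\phi_u(x))$ is Lipschitz, for such $x$ we have
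\[
W(\phi_t(x))-W(x)=-\int_0^t\ps{\nabla W(\phi_u(x)),h(x)}\,du .
\]
Put $y=\phi_u(x)$. Then $\|h(y)-h(x)\|\le uBc\|h(x)\|\le(1-1/\alpha)\|h(x)\|$. It follows that $\|h(x)\|\le\alpha\|h(y)\|\le\alpha c\sqrt{k(y,y)}$, and therefore
\[
|\ps{\nabla W(y),h(y)-h(x)}|\le\alpha Bc^2u\,R(y).
\]
With $\psi=\ps{\nabla W,h}$, we obtain
\[
W(\phi_t(x))-W(x)\le-t\psi(x)+\int_0^t\big[\psi(x)-\psi(\phi_u(x))\big]du+\alpha Bc^2\int_0^tu\,R(\phi_u(x))\,du .
\]

Add the three bounds. By \eqref{eq:stein}, the first-order terms sum to $-t\ps{\xi(x),h}_\cH$. We have $|\psi|\le cR$ and $\int R\,d\rho_u\le\sigma$, so all terms are integrable and
\[
\int D_t\,d\mu\le-t\ps{g_\mu,h}_\cH+\frac{t^2}2\beta c^2+\int_0^t\!\!\int\psi\,d(\rho_0-\rho_u)\,du .
\]
Finally, $\|\psi\|_{L^2(\rho_u)}\le\sigma c$ for all $u\in[0,\gamma]$. So the inner integral is at most $2\sigma c$, and by \eqref{eq:hell} it is also at most $2\sigma c\,\dH(\rho_0,\rho_u)$.
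\end{proof}

\begin{lemma}\label{lem:mix}
In the setting of Lemma~\ref{lem:transport}, let $\mu^+=\int\rho_{\gamma s}\,d\nu_p(s)$ with $p\in(0,1]$. Then
\[
\KL(\mu^+|\pi)-\KL(\mu|\pi)\le-m\gamma\ps{g_\mu,h}_\cH+\frac{\gamma^2}2\Big(\beta+\frac{8\sigma^2}p\Big)c^2 .
\]
If $\sigma=0$, this also holds for $p=0$, without the term $8\sigma^2/p$.
\end{lemma}

\begin{proof}
Let $\Delta^2=\int_0^1\dH^2(\rho_0,\rho_{\gamma s})\,ds$. By the Cauchy--Schwarz inequality, the integral in \eqref{eq:transport} is at most $\gamma\Delta$ for every $t\le\gamma$. Average \eqref{eq:transport} over $t=\gamma s$ with $s\sim\nu_p$, and use \eqref{eq:mix}:
\[
\KL(\mu^+|\pi)-\KL(\mu|\pi)\le-m\gamma\ps{g_\mu,h}_\cH+\frac{\gamma^2}2\beta c^2+2\gamma\sigma c\,\Delta-\int\KL(\rho_{\gamma s}|\mu^+)\,d\nu_p(s).
\]
By the definition of $\nu_p$, \eqref{eq:hell} and the triangle inequality for $\dH$,
\[
\int\KL(\rho_{\gamma s}|\mu^+)\,d\nu_p(s)\ge\frac p2\int_0^1\big[\dH^2(\rho_0,\mu^+)+\dH^2(\rho_{\gamma s},\mu^+)\big]ds\ge\frac p4\Delta^2 .
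\]
For $p>0$, conclude with $2\gamma\sigma c\,\Delta-\frac p4\Delta^2\le4\gamma^2\sigma^2c^2/p$. For $\sigma=0$ there is no term to absorb.
\end{proof}

The next lemma shows that one can take $\sigma=\Gamma$ along an SVGD step. It is not needed when $R\le\Gamma$.

\begin{lemma}\label{lem:path}
Let $\KL(\mu|\pi)\le K$, $h=g_\mu$, $c=\|h\|_\cH$ and $\rho_t=(I-th)_\#\mu$. Suppose that $\tau>0$ satisfies
\begin{equation}\label{eq:tau}
\tau L\le2m,\qquad\tau Bc\le1-1/\alpha,\qquad m\tau c^2\le4K .
\end{equation}
Then $K_*:=\sup_{t\le\tau}\KL(\rho_t|\pi)\le\bar K:=6K+1$.
\end{lemma}

\begin{proof}
First, every $\rho$ of finite KL divergence satisfies
\begin{equation}\label{eq:scale}
\int R^2d\rho\le\Gamma^2\max\{1,\KL(\rho|\pi)/\bar K\}.
\end{equation}
Indeed, suppose $\eta=\bar K/\KL(\rho|\pi)<1$. By convexity $\eta\rho+(1-\eta)\pi$ has KL divergence at most $\bar K$, so $\eta\int R^2d\rho\le\Gamma^2$ by \eqref{eq:const}.

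Next we check that $K_*$ is finite. For large $j$, let $\mu^j$ be $\mu$ conditioned on the ball of radius $j$. Keeping the same $h$, put $\rho_t^j=(I-th)_\#\mu^j$ and
\[
K_*^j=\sup_{t\le\tau}\KL(\rho_t^j|\pi),\qquad\sigma_j^2=\sup_{t\le\tau}\int R^2d\rho_t^j .
\]
The measures $\rho_t^j$ have densities supported in the ball of radius $j+1$, where $R$ is essentially bounded. So $\sigma_j<\infty$. By dominated convergence, $\KL(\mu^j|\pi)$, $\int\Lambda\,d\mu^j$ and $g_{\mu^j}$ converge to the corresponding quantities for $\mu$. Lemma~\ref{lem:transport} therefore gives $K_*^j\le c_1(1+\sigma_j)<\infty$, with $c_1$ independent of $j$. By \eqref{eq:scale}, $\sigma_j\le\Gamma(1+(K_*^j)^{1/2})$. Together these two inequalities bound $K_*^j$ uniformly in $j$. Since $\rho_t^j\to\rho_t$ in total variation, lower semicontinuity gives $K_*<\infty$.

Suppose now that $\theta=(K_*/\bar K)^{1/2}>1$. By \eqref{eq:scale}, Lemma~\ref{lem:transport} applies with $\sigma=\theta\Gamma$, and then $\beta\le\theta L$. Dropping the term $-tc^2$ in \eqref{eq:transport}, we get
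\[
K_*\le K+\theta\big(\tfrac12\tau^2Lc^2+2\tau\Gamma c\big).
\]
By \eqref{eq:tau}, $\frac12\tau^2Lc^2\le m\tau c^2\le4K$. Since $8\Gamma^2\le L$, we also have $2\tau\Gamma c\le(\frac12\tau^2Lc^2)^{1/2}\le2\sqrt K\le K+1$. Hence $\theta^2\bar K=K_*\le\theta\bar K$, which contradicts $\theta>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\mu=\mu_n$ and $c^2=\IS(\mu|\pi)$. We may assume $c>0$. Let $\mu^+_\tau$ be the result of one step of \eqref{eq:alg} with step size $\tau$. If $\tau$ satisfies \eqref{eq:tau}, then by Lemma~\ref{lem:path} and \eqref{eq:const} we may apply Lemma~\ref{lem:mix} with $h=g_\mu$ and $\sigma=\Gamma$. This gives
\begin{equation}\label{eq:trial}
\KL(\mu^+_\tau|\pi)-\KL(\mu|\pi)\le-\tau\Big(m-\frac{\tau L}2\Big)c^2 .
\end{equation}

Let $\tau_0=\min\{\frac mL,\frac{\alpha-1}{\alpha Bc}\}$. We claim that $m\tau_0c^2\le2K$. Otherwise there is $\tau\le\tau_0$ with $2K<m\tau c^2\le4K$. It satisfies \eqref{eq:tau}, and \eqref{eq:trial} gives $\KL(\mu^+_\tau|\pi)\le K-m\tau c^2/2<0$, which is impossible.

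Substituting the two possible values of $\tau_0$ in the claim yields \eqref{eq:CK}. Any $\gamma$ allowed in the theorem is at most $2\tau_0$, so $m\gamma c^2\le4K$. Thus $\tau=\gamma$ satisfies \eqref{eq:tau}, and \eqref{eq:trial} is \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weak}}

Write $\mathcal Tu=\ps{\nabla V,u}-\dv u$. Let $u\in C_c^\infty(\X,\R^d)$ and $w=u/a$. Define $w_j$ by truncating the Fourier transform of $w$ to the ball of radius $j$. Then $w_j\to w$ uniformly, together with the first derivatives. If $s_0$ is the spectral density of $k_0$, then $\int\|\hat w_j\|^2/s_0<\infty$, so the components of $w_j$ lie in the RKHS of $k_0$. Hence $h_j=aw_j\in\cH$, and by Corollary~\ref{cor:rate},
\[
\int\mathcal Th_j\,d\mu_n=\ps{g_{\mu_n},h_j}_\cH\to0\qquad(n\to\infty).
\]
Moreover $|\mathcal T(u-h_j)|\le\epsilon_j(1+a\|\nabla V\|)$ with $\epsilon_j\to0$. Since $\sqrt{k(x,x)}$ is a constant multiple of $a(x)$, the integrals $\int a\|\nabla V\|\,d\mu_n$ are bounded by \A3 and \eqref{eq:DV}. Therefore $\int\mathcal Tu\,d\mu_n\to0$.

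Since $\KL(\mu_n|\pi)\le K$, the densities $f_n=d\mu_n/d\pi$ are uniformly integrable. By the Dunford--Pettis theorem, every subsequence has a further subsequence that converges weakly in $L^1(\pi)$. Let $f$ be such a limit and $\mu=f\pi$, which is a probability density. As $\mathcal Tu$ is essentially bounded, $\int\mathcal Tu\,d\mu=0$ for all $u\in C_c^\infty$. This means that $\nabla\mu=-\mu\nabla V$ in the sense of distributions, so $\mu\in W^{1,1}_{\rm loc}$. Since $e^V$ is locally Lipschitz, the product rule gives $\nabla(e^V\mu)=0$, and so $\mu=\pi$. Thus $f_n\to1$ weakly in $L^1(\pi)$. Testing against indicator functions concludes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Let $P_n$ be the law of $(X_n^1,\dots,X_n^N)$ and $F_n=\frac1N\KL(P_n|\pi^{\otimes N})$, so that $F_0\le K$. Suppose that $F_n<\infty$. The bound \eqref{eq:rec} below shows that $F_{n+1}<\infty$ as well. By \B2 and \eqref{eq:tc},
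\begin{equation}\label{eq:un}
\frac1N\sum_i\E\|\xi(X_n^i)\|_\cH^2\le u_n:=\kappa_0+\kappa_1F_n .
\end{equation}

\emph{Step 1: a fixed field.} Let $h\in\cH$ with $\|h\|_\cH\le1/(2\gamma B)$, and let $T$ be the Markov kernel $x\mapsto x-\gamma Sh(x)$ with $S\sim\nu_p$. Let $Q$ be a law on $\X^r$ with marginals $Q_i$ and $\KL(Q|\pi^{\otimes r})<\infty$. By data processing, $\KL(QT^{\otimes r}|\bigotimes_iQ_iT)\le\KL(Q|\bigotimes_iQ_i)$. We combine this with \eqref{eq:tc}, and then apply Lemma~\ref{lem:mix} with $\alpha=2$ and $\sigma=\Gamma$, which \B1 permits. Since $\gamma L\le m$,
\begin{align*}
\KL(QT^{\otimes r}|\pi^{\otimes r})-\KL(Q|\pi^{\otimes r})&\le\sum_i\big[\KL(Q_iT|\pi)-\KL(Q_i|\pi)\big]\\
&\le m\gamma\sum_i\Big[-\ps{g_{Q_i},h}_\cH+\frac12\|h\|_\cH^2\Big].
\end{align*}

\emph{Step 2: conditioning.} For a set $A$ of size $N/2$, write $g_A=\frac2N\sum_{i\in A}\xi(X_n^i)$. Fix $A_n=A$. The particles $Z=(X_n^j)_{j\notin A}$ do not move, and they determine $h_n=\Pi(g_{A^c})$. Apply Step 1 to the conditional law of $(X_n^i)_{i\in A}$ given $Z$, which has finite KL divergence almost surely, and use the chain rule. Then average over $A_n$, which is independent of the particles at time $n$, and use convexity of the KL divergence. This gives
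\begin{equation}\label{eq:F}
F_{n+1}-F_n\le\frac{m\gamma}2\,\E\Big[-\ps{g_{A_n},h_n}_\cH+\frac12\|h_n\|_\cH^2\Big].
\end{equation}

\emph{Step 3: averaging over the split.} Define the convex function
\[
\Psi(g)=\max_{\|h\|_\cH\le1/(2\gamma B)}\Big[\ps{g,h}_\cH-\frac12\|h\|_\cH^2\Big]\ge\frac12\min\Big\{\|g\|_\cH^2,\frac{\|g\|_\cH}{2\gamma B}\Big\}.
\]
The maximum is attained at $h=\Pi(g)$. Let $\hat g=g_{\hat\mu_n}$ and $\zeta=g_{A_n}-\hat g$, so that $g_{A_n^c}=\hat g-\zeta$. The bracket in \eqref{eq:F} equals
\[
-\Psi(\hat g-\zeta)-2\ps{\zeta,\Pi(\hat g-\zeta)}_\cH .
\]
Let $\E_A$ denote expectation over $A_n$ with the particles fixed. Since $\E_A\zeta=0$, Jensen's inequality gives $\E_A\Psi(\hat g-\zeta)\ge\Psi(\hat g)$. Since $\Pi$ is $1$-Lipschitz,
\[
-\E_A\ps{\zeta,\Pi(\hat g-\zeta)}_\cH=\E_A\ps{\zeta,\Pi(\hat g)-\Pi(\hat g-\zeta)}_\cH\le\E_A\|\zeta\|_\cH^2 .
\]
Now $\zeta=\frac1N\sum_i\epsilon_i\xi(X_n^i)$, where $\epsilon_i=1$ for $i\in A_n$ and $\epsilon_i=-1$ otherwise. For $i\ne j$ we have $\E_A[\epsilon_i\epsilon_j]=-1/(N-1)$. Therefore
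\[
\E_A\|\zeta\|_\cH^2=\frac1{N-1}\Big(\frac1N\sum_i\|\xi(X_n^i)\|_\cH^2-\|\hat g\|_\cH^2\Big).
\]
Together with \eqref{eq:un} and \eqref{eq:F}, this yields
\begin{equation}\label{eq:rec}
F_{n+1}-F_n\le-\frac{m\gamma}2\,\E\Psi(g_{\hat\mu_n})+\frac{m\gamma\,u_n}{N-1}.
\end{equation}

\emph{Step 4: summation.} Since $\Psi\ge0$ and $m\le1$, \eqref{eq:rec} gives $u_{j+1}\le(1+\frac{\gamma\kappa_1}{N-1})u_j$. So $u_j\le(\kappa_0+\kappa_1K)e^{\gamma\kappa_1n/(N-1)}$ for $j\le n$. Summing \eqref{eq:rec} and using $F_n\ge0$, we get
\[
\frac1n\sum_{j<n}\E\Psi(g_{\hat\mu_j})\le\frac{2K}{m\gamma\,n}+\frac{2\max_{j<n}u_j}{N-1}.
\]
The lower bound on $\Psi$ concludes the proof.\qed

\section{Auxiliary results}\label{app:ex}

We prove Proposition~\ref{prop:ex} and the claims made about \B1 and \B2. By H\"older's inequality, it is enough to check \A3 separately for each of its three terms. By \eqref{eq:DV}, Assumption \B2 holds if $\int e^{\lambda\|\nabla V\|^2}d\pi<\infty$ for some $\lambda>0$.

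\emph{Case (i), $U$ upper smooth.} Let $M$ be the upper smoothness constant and $G$ the Lipschitz constant of $W$. The function $U-\frac M2\|\cdot\|^2$ is concave, so $U$ is locally Lipschitz. Thus \A2 and \B1 hold with $\Lambda=M$ and $\Gamma=BG$. For all $x,z$,
\[
\pi(x+z)\ge\pi(x)\exp\Big(-\ps{\nabla U(x),z}-\frac{M+1}2\|z\|^2-\frac{G^2}2\Big).
\]
Integrate in $z$ against the standard Gaussian law, and then in $x$:
\[
1\ge e^{-G^2/2}(M+2)^{-d/2}\int\exp\Big(\frac{\|\nabla U\|^2}{2(M+2)}\Big)d\pi .
\]
Since $\|\nabla V\|\le\|\nabla U\|+G$, Assumptions \A3 and \B2 follow.

\emph{Case (i), $U$ $(L_0,L_1)$-smooth.} Let $\Lambda_0=L_0+L_1\|\nabla U\|$. Gr\"onwall's lemma along segments gives $\Lambda_0(y)\le e^{L_1\|y-x\|}\Lambda_0(x)$, so \A2 holds with $\Lambda=e^{L_1}\Lambda_0$. Choose $\delta\in(0,1]$ with $e^{L_1}L_1\delta\le1/2$. The set of $z$ with $\|z\|\le\delta$ and $\ps{\nabla U(x),z}\le-\frac\delta2\|\nabla U(x)\|$ fills at least a fraction $v_d>0$ of the ball of radius $\delta$, where $v_d$ depends only on $d$. For such $z$,
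\[
V(x+z)\le V(x)-\frac\delta4\|\nabla U(x)\|+c_0,\qquad c_0=\tfrac12e^{L_1}L_0+G .
\]
Average $\pi(x+z)$ over that ball and integrate in $x$. This gives $\int e^{\delta\|\nabla U\|/4}d\pi\le e^{c_0}/v_d$. As $R\le BG$, Assumption \A3 follows.

\emph{Case (ii).} Take $U=0$ and $\Lambda=0$. Then $R(x)=\sqrt{k(x,x)}\,\|\nabla V(x)\|\le Bc(1+\|x\|)$, and \A3 follows from the Gaussian moment.

\emph{Case (iii).} Let $B_0$ be the constant of $k_0$ in \A1. Multiplication by $a$ is an isometry from the RKHS of $k_0$ onto that of $k$. Hence $k$ satisfies \A1 with $B=B_0\sup(a+\|\nabla a\|)$. Take $U=0$ and $\Lambda=0$. Then $R\le B_0\,a\|\nabla V\|$ and $\|\xi\|_\cH\le R+B$ are essentially bounded. This gives \A3, \B1, and \B2 with $\kappa_1=0$.

To construct $a$, choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on the unit ball and supported in the open ball of radius $2$. Let $G_j$ be the Lipschitz constant of $V$ on the ball of radius $2j$, and set
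\[
a(x)=\sum_{j\ge1}\frac{2^{-j}}{1+G_j}\,\chi(x/j).
\]
The series and all its derivatives converge uniformly. So $a$ is smooth, positive and bounded with bounded gradient, and $a\|\nabla V\|\le1$ almost everywhere.\qed

\end{document}
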